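# Seeing Drift from the Optimum: Time-Varying Bayesian Optimization with Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-varying Bayesian optimization in the model of Zhou and Shroff, where the objective moves in an RKHS ball along a path of length at most $P_T$. Known algorithms notice a change by revisiting suboptimal regions. We ask whether it is cheaper to watch for the change from beside the current optimum. With exact observations, two arms already force dynamic regret of order $\sqrt{P_TT}$. We prove that a continuum of arms can be easier. For the squared exponential kernel on $[0,1]^d$, the minimax regret is

$$\sqrt{P_TT}\,\exp\Big(-\tfrac12\sqrt{L\ln L}+O(\sqrt L)\Big),\qquad L=\ln(T/P_T).$$

We also find the rate for every noise level $(P_T/T)^\alpha$ with $\alpha>1/4$, and show that every analytic kernel permits a saving of at least $e^{c\sqrt L}$. No saving is possible for Matérn kernels, for deterministic algorithms, or for $\alpha\le1/4$.

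## I. Introduction

In Bayesian optimization, a learner maximizes an unknown function by evaluating it at one point per round. In the frequentist version, the function has bounded norm in a reproducing kernel Hilbert space (RKHS) [2]. Zhou and Shroff [1] let it vary with time, with total variation at most $P_T$ in the RKHS norm. For restarted and sliding-window GP-UCB, they obtained dynamic regret $\widetilde O(\gamma_T^{7/8}(1+P_T)^{1/4}T^{3/4})$, where $\gamma_T$ is the maximum information gain.

For the squared exponential (SE) kernel, later algorithms achieve $\widetilde O(P_T^{1/3}T^{2/3})$ [3], [4]. Lower bounds at a constant noise level appear in [4], [5]. The model of [1] allows any noise level $R\ge0$, but to our knowledge no better order is known for this kernel even when $R=0$. Variance-dependent bounds for linear bandits also keep a $P_T^{1/3}T^{2/3}$ term [6]. For finitely many arms, the noise-free rate is $\sqrt{P_TT}$ [7], [8]: checking a bad arm every $H$ rounds costs $T/H$, and each change may go unseen for $H$ rounds.

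In the model of [1], however, the change is itself an RKHS function. If the kernel is analytic, a change anywhere leaves a trace everywhere. *Can the learner reduce its regret by reading that trace near its current optimum?*

There are reasons to doubt it. Long-range extrapolation with the SE kernel has been criticized [9], and analytic extrapolation is severely ill-conditioned [10]. Moreover, regression amplifies the drift that occurs between queries, which is the loss quantified in Claim 2 of [1]. We show that the answer is nevertheless yes.

- For the SE kernel and $R=(P_T/T)^\alpha$ with $\alpha>1/4$, we determine the saving over $\sqrt{P_TT}$, including the leading constant in its exponent. It exceeds every power of $\ln(T/P_T)$.
- Every analytic kernel permits a saving of at least $\exp(c\sqrt{\ln(T/P_T)})$. For the rational quadratic kernel, this is optimal up to the value of $c$.
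- The regret is $\Omega(\sqrt{P_TT})$ if the kernel is Matérn, if the algorithm is deterministic (as those of [1] are), or if $\alpha\le1/4$.

## II. Problem Statement and Preliminaries

Let $\mathcal X=[0,1]^d$. In round $t$, the learner chooses $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)+\eta_t$. The noise is $R$-sub-Gaussian conditionally on the past and on the learner's choices so far.

**Regularity Assumptions.** The kernel satisfies $k(x,x)\le1$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$, and $\|f_t\|\le B$ for all $t$. Our examples are the Matérn-$\nu$ kernel, the SE kernel $e^{-|x-x'|^2/2\ell^2}$, and the rational quadratic (RQ) kernel $(1+|x-x'|^2/\ell^2)^{-\mu}$ with $\mu>0$.

We call $k$ *analytic* if it is real-analytic on a neighborhood of $\mathcal X\times\mathcal X$. This includes SE and RQ. In that case, the bound $|\partial^\beta g(x)|^2\le\|g\|^2\,\partial_x^\beta\partial_{x'}^\beta k(x,x)$ [11, Cor. 4.36] and Cauchy's estimates give $\|\partial^\beta g\|_\infty\le C^{|\beta|}\beta!\,\|g\|$. Hence, for some $A_1\ge1$, the Taylor polynomial $p$ of $g$ at $a\in\mathcal X$ of degree less than $m$ satisfies

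$$|g(x)-p(x)|\le(A_1|x-a|_\infty)^m\|g\|.\tag{1}$$

We say that $k$ has *smoothness $s$* if polynomials of a fixed degree approximate every $g\in\mathcal H$ within $Ch^s\|g\|$ on each cube of side $h$. By (1), analytic kernels have every smoothness. The Matérn kernel has smoothness $\nu$, because its RKHS is the Sobolev space of order $\nu+d/2$ [12], to which the Bramble–Hilbert estimate applies [13].

**Time-varying Assumptions.** The sequence $(f_t)$ is fixed in advance and satisfies $\sum_{t<T}\|f_{t+1}-f_t\|\le P_T$, where $P_T\ge1$. The learner knows $k,B,R,T$ and $P_T$. Its dynamic regret is

$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_{\mathcal X}f_t-f_t(x_t)\Big).$$

Let $\mathcal R^*$ be the infimum over randomized algorithms of the supremum of $\mathbb E\,\mathcal R(T)$ over admissible sequences and noise processes. Define $\mathcal R^*_{\rm det}$ in the same way for deterministic algorithms. We write

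$$\epsilon=P_T/T,\quad L=\ln(1/\epsilon),\quad R=\epsilon^\alpha,\quad\bar\alpha=\min(\alpha,1),\quad\tau=\epsilon^{\bar\alpha}=\max(R,\epsilon).$$

Here $\alpha\in[0,\infty]$ is fixed, and $\alpha=\infty$ means exact observations. Constants depend only on $k,d,B,\alpha$, and $L$ is assumed larger than such a constant.

**Surrogate Model.** Consider a $q$-dimensional space of bounded functions on a set $Y$. Choose $q$ nodes in $Y$ at which the absolute determinant of a basis is at least half its supremum. By Cramer's rule, the Lagrange functions are bounded by 2, so interpolation has norm at most $2q$ in the supremum norm. We call these *barycentric nodes*, following [14].

Suppose $k$ has smoothness $s$, and put $h_j=2^{-js}$. Apply this construction to polynomials on the intersection of a nonempty $Y\subset\mathcal X$ with each dyadic cell of side $2^{-j}$. This gives a linear interpolant $I_{Y,j}$ on at most $C2^{jd}$ nodes of $Y$, with

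$$\sup_Y|I_{Y,j}y|\le C_0\|y\|_\infty,\qquad\sup_Y|g-I_{Y,j}g|\le C_0h_j\|g\|.\tag{2}$$

For Matérn kernels we take $s=\nu$. For analytic kernels and $\alpha>1/4$, we fix $s\ge4d$ with $d/s<4\alpha-1$.

## III. Main Results

### A. Algorithms

The first algorithm is phased elimination on a set $Z$. Put $C_1=C_0(B+1)$.

> **Algorithm 1: ELIM$(Z)$.** Set $Z_0=Z$. In phase $j=0,1,\dots$:
>
> 1. Query each node of $I_{Z_j,j}$ exactly $\max(1,\lceil2LR^2/h_j^2\rceil)$ times. Let $\hat f_j$ interpolate the averages.
> 2. Set $Z_{j+1}=\{x\in Z_j:\hat f_j(x)\ge\sup_{Z_j}\hat f_j-2C_1h_j\}$.

The second algorithm runs ELIM only on nearly optimal points, and watches the rest of the domain by extrapolation. Put $N=\lceil L\rceil^{d+1}$, and let $\theta$ satisfy $L^{1/3}\le\ln(1/\theta)\le L^{2/3}$. A *detector* consists of:

- a set $G_*\subset\mathcal X$ of at most $N$ points;
- radii $r_1,\dots,r_M\ge\theta$ and accuracies $\Delta_1,\dots,\Delta_M\le C$, where $M\le N$ and $\Delta_M\le\theta^2$;
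- for each $a\in\mathcal X$ and $m\le M$, a set $G_{a,m}\subset\mathcal X$ of at most $N$ points within distance $r_m$ of $a$, and a linear map $E_{a,m}$ from values on this set to functions on $\mathcal X$.

We require three properties.

- **(E1)** $\|E_{a,m}y\|_\infty\le(\theta^4/\tau)\|y\|_\infty$.
- **(E2)** $\|g-E_{a,m}g\|_\infty\le\Delta_m\|g\|$ for all $g\in\mathcal H$.
- **(E3)** If $\|g\|\le2B$ and $|g|\le\theta^2$ on $G_*$, then $\|g\|_\infty+\|E_{a,m}g\|_\infty\le\theta/2$.

Set $E_{a,0}=0$, $\Delta_0=1$, and

$$\kappa=\max\Big\{\sqrt\theta,\ \max_{1\le m\le M}r_m\Delta_{m-1}\Big\},\qquad\rho=\sqrt{\kappa\epsilon},\qquad H=\big\lceil\sqrt{\kappa/\epsilon}\,\big\rceil.$$

> **Algorithm 2: Locally tested elimination.** Divide time into slots of $N$ rounds. Lists of query points are padded to length $N$ by repetition, and the extra readings are discarded. Repeat the following *epoch*.
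>
> 1. *Scan.* Query $G_*$ in each of $n=\lceil4/\theta^2\rceil$ slots, and let $\bar y$ be the vector of averages. Let $F$ minimize $\max_{G_*}|F-\bar y|$ subject to $\|F\|\le B$. Choose $a\in\arg\max F$ and set $Z=\{x:F(x)\ge F(a)-10\theta\}$.
> 2. In each later slot, use fresh randomness to do one of the following.
>    - *Test $m$*, with probability $\rho/r_m$ for each $m$. Query the list $G_{a,m}$ after a uniformly random cyclic shift, obtaining readings $y$. If $\|E_{a,m}(y-F)\|_\infty>\theta$, raise an *alarm* and end the epoch.
>    - Otherwise, give the slot to ELIM$(Z)$, which restarts after every $H$ of its own rounds.

The test probabilities sum to at most $N\rho/\theta<1$.

Several ingredients have precedents. Restarted elimination and randomized query order are used in [4], local polynomial interpolation in [15], and randomly scheduled tests at several scales in [16]. Refreshing only the nearly optimal arms appears in [8]. The new step is to test distant points without visiting them, using several extrapolation orders at different frequencies.

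### B. Regret Bounds

**Theorem 1.** *For the SE kernel and $\alpha\in(1/4,\infty]$,*

$$\mathcal R^*=\sqrt{P_TT}\,\exp\Big(-\tfrac12\sqrt{\bar\alpha L\ln L}+O(\sqrt L)\Big).$$

*Algorithm 2 attains this rate.*

**Theorem 2.** *Let $\alpha\in(1/4,\infty]$. For every analytic kernel, $\mathcal R^*\le\sqrt{P_TT}\,e^{-c\sqrt L}$ for some $c>0$. For the RQ kernel, $\mathcal R^*=\sqrt{P_TT}\,e^{-\Theta(\sqrt L)}$.*

**Theorem 3.**

*(a) For every Matérn kernel and every $\alpha$, $\mathcal R^*=\Omega(\sqrt{P_TT})$. This order is attained if $\nu>d$ and $R=0$.*

*(b) For the SE and RQ kernels and $\alpha>1/4$, $\mathcal R^*_{\rm det}=\Theta(\sqrt{P_TT})$.*

*(c) For the SE and RQ kernels and $\alpha\le1/4$, $\mathcal R^*\ge cR^{2/3}P_T^{1/3}T^{2/3}\ge c\sqrt{P_TT}$.*

**Remark.** (1) The rate in Theorem 1 has a simple interpretation. A change of unit norm that vanishes to order $m$ at the optimum has height at most about $m^{-m/2}$. Seeing it at resolution $\tau$ requires a step of length about $\tau^{1/m}$. The squared regret per round is $\epsilon$ times the largest product of these two quantities.

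(2) The resolution never falls below $\epsilon$, because the budget can pay for random drift of that size in every round. This is why the rate stops improving at $\alpha=1$.

(3) The leading constant does not depend on $d$, $\ell$ or $B$.

(4) The lower bounds in Theorem 3(a) and (c) are the two-armed arguments of [7] and [17]. We include them to mark the limits of the saving.

## IV. Proofs of Theorems

The main difficulty is that extrapolation magnifies errors by almost $1/\tau$. A tiny drift during a scan or a test could therefore hide a large change. We protect the scan by averaging and (E3), and the test by its random shift.

### A. Newton Representation

For $a\in\mathcal X$, $0<r\le1/2$ and $m\ge1$, define

$$G(a,r,m)=\{a+(r/m)(\varsigma_1\beta_1,\dots,\varsigma_d\beta_d):\beta\in\mathbb N_0^d,\ |\beta|<m\},$$

where $\varsigma_i=1$ if the coordinate $a^{(i)}$ is at most $1/2$, and $\varsigma_i=-1$ otherwise. This set has at most $m^d$ points, all in $\mathcal X$ and within distance $r$ of $a$. The polynomial of total degree less than $m$ that interpolates data $y$ on it is

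$$\Pi y(x)=\sum_{|\beta|<m}y[\beta]\prod_{i=1}^d\binom{m\varsigma_i(x^{(i)}-a^{(i)})/r}{\beta_i},$$

where the forward differences satisfy $|y[\beta]|\le2^{|\beta|}\|y\|_\infty$.

For $p=\sum c_\beta(x-a)^\beta$, put $[p]_{a,u}=\sum|c_\beta|u^{|\beta|}$. This norm is submultiplicative and bounds $|p(x)|$ when $|x-a|_\infty\le u$. If $u\ge r$, the $i$th binomial factor has norm at most $(2mu/r)^{\beta_i}/\beta_i!$. With $D=4ed$, we get

$$[\Pi y]_{a,u}\le\sum_{j<m}\frac{(4dmu/r)^j}{j!}\|y\|_\infty\le(Du/r)^m\|y\|_\infty.\tag{3}$$

### B. Proof of Theorem 1

We state three lemmas, deduce the theorem, and then prove the lemmas. Let $w(x)=e^{-|x|^2/2\ell^2}$, and let $z$ denote the first coordinate of $x$.

**Lemma 1.** *Let $k$ be analytic and $\alpha>1/4$. Given a detector with $\kappa\le1$, Algorithm 2 satisfies $\mathbb E\,\mathcal R(T)\le CN^2\sqrt{\kappa P_TT}$.*

**Lemma 2.** *For the SE kernel, define $Ey=w\,\Pi(y/w)$ using $G(a,r,m)$. There is a constant $A\ge1$ such that, for all $a,r,m$, all $M\ge1$ and all $g\in\mathcal H$,*

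$$\|Ey\|_\infty\le(A/r)^m\|y\|_\infty,\qquad\|g-Eg\|_\infty\le A^mm^{-m/2}\|g\|,$$

$$\|g\|_\infty+\|Eg\|_\infty\le A^M\Big(\max_{G(0,1/2,M)}|g|+M^{-M/2}\|g\|\Big).$$

**Lemma 3.** *Suppose $w,wz,wz^2\in\mathcal H$. Let $m\ge1$ and $\Gamma\ge1$, and let $\psi$ satisfy $\psi(1)=1$, $|\psi(z)|\le(2z)^m$ on $[0,1]$, and $\|w\psi(z)\|\le\Gamma$. Then*

$$\mathcal R^*\ge c\min(\tau^{1/m},1/\Gamma)\sqrt{P_TT}.$$

Put $S=\sqrt{\bar\alpha L\ln L}$. For the upper bound, choose

$$\theta=e^{-2S},\quad M=\lceil\sqrt L\rceil,\quad r_m=\max\{\theta,A(\tau/\theta^4)^{1/m}\},\quad\Delta_m=A^mm^{-m/2}.$$

For large $L$, all $r_m\le1/2$. Take $G_{a,m}=G(a,r_m,m)$, $G_*=G(0,1/2,M)$, and the maps of Lemma 2. The $\Delta_m$ are bounded, and

$$\Delta_M\le\exp\big(-\tfrac14\sqrt L\ln L+O(\sqrt L)\big)\le\theta^2.$$

Lemma 2 gives (E1) and (E2). It also gives (E3), since $A^M\theta^2+2B\Delta_M\le\theta/2$.

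To bound $\kappa$, note that

$$r_m\Delta_{m-1}\le C\theta+\exp\Big(-\frac m2\ln m-\frac{\bar\alpha L-8S}{m}+O(\sqrt L)\Big).$$

If $m<\sqrt L/\ln L$, then $(\bar\alpha L-8S)/m\ge S$. Otherwise $8S/m=O((\ln L)^{3/2})$, and the AM–GM inequality gives

$$\frac m2\ln m+\frac{\bar\alpha L}m\ge\sqrt{2\bar\alpha L\ln m}\ge\sqrt{\bar\alpha L(\ln L-2\ln\ln L)}\ge S-O(\sqrt L).$$

Thus $\kappa\le e^{-S+O(\sqrt L)}$, and Lemma 1 gives the upper bound.

For the lower bound, take $\psi(z)=z^m$ with $m=\lceil2\sqrt{\bar\alpha L/\ln L}\rceil$. Then $\tau^{1/m}\ge e^{-S/2}$. The feature expansion (5) below shows that $wz^j\in\mathcal H$ for every $j$. Since $\ln m\le\frac12\ln L$, it also gives

$$\|wz^m\|\le\ell^m\sqrt{m!}\le e^{S/2+O(\sqrt L)}.$$

Lemma 3 now gives the matching bound. ∎

#### Proof of Lemma 1

For slot $i$, let $\bar f_i$ be the average of its functions. Let $v_i$ be the sum of $\|f_{t+1}-f_t\|$ over its rounds, with $f_{T+1}=f_T$. If the slot follows the scan of its epoch, put $g_i=\bar f_i-F$ and $e_i=\|g_i\|_\infty$. An incomplete last slot costs at most $2BN$, and we ignore it. We use three claims.

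**Claim 1.** *Let $e^{-L^{2/3}}\le\kappa\le1$. A run of ELIM$(Z)$ with at most $H=\lceil\sqrt{\kappa/\epsilon}\rceil$ rounds, possibly interrupted, satisfies*

$$\sum_t\min\Big\{\kappa^2,\ \sup_Zf_t-f_t(x_t)\Big\}\le C(\kappa+HV+H\xi).$$

*Here $V$ is the variation between its first and last rounds, and $\xi\ge0$ has conditional mean at most $C\epsilon$ at the start of the run.*

**Claim 2.** *The expected number of epochs is at most $CN\theta^2\rho T$.*

**Claim 3.** $\mathbb E\sum_ie_i\mathbf 1\{e_i>4\theta\}\le CN\rho T$.

Each scan costs at most $2BnN$. By Claim 2, the scans cost at most $CN^2\rho T$ in expectation.

In any other slot $i$, we have $\|f_t-F\|_\infty\le e_i+v_i$. The regret of a round is therefore at most

$$F(a)-F(x_t)+2(e_i+v_i).$$

The difference $F(a)-F(x_t)$ is at most $10\theta$ in an ELIM round. By (1), it is at most $Cr_m$ in test $m$.

Call the slot *bad* if $e_i+v_i>5\theta$. A bad slot satisfies $e_i+v_i\le5v_i+e_i\mathbf 1\{e_i>4\theta\}$. Charge $4(e_i+v_i)$ to each of its rounds. By Claim 3 and $P_T\le\rho T$, these charges have expected total at most $CN^2\rho T$. They cover all ELIM rounds in bad slots.

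After these charges, a round of test $m$ costs at most $Cr_m+10\theta\le C'r_m$. The test has probability $\rho/r_m$, so the tests contribute at most $CM\rho T$.

In a slot that is not bad, every maximizer of $f_t$ lies in $Z$, and an ELIM round has regret at most $20\theta\le20\kappa^2$. Claim 1 therefore bounds these rounds. The number of runs is at most $T/H$ plus the number of epochs, and their time spans are disjoint. Since $H\epsilon\le2\kappa$, the expected cost is at most

$$C\kappa\,(T/H+N\theta^2\rho T)+CHP_T\le CN\rho T.$$

Adding the contributions proves the lemma, because $\rho T=\sqrt{\kappa P_TT}$. It remains to prove the claims.

**Proof of Claim 1.** For a completed phase $j$, let $V^{(j)}$ be the variation during the phase, and let $\zeta_j$ be the largest absolute noise average at a node. Put

$$d_j=V^{(j)}+(\zeta_j-h_j)_+,\qquad\xi=\sum_j(\zeta_j-h_j)_+.$$

Each noise average is sub-Gaussian with variance parameter at most $h_j^2/(2L)$. Integrating its tail and summing over nodes and phases gives $\mathbb E\xi\le C\epsilon\sum_j2^{jd}h_j\le C\epsilon$.

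Let $t_j$ be the last round of phase $j$. By (2), $|\hat f_j-f_{t_j}|\le C_1h_j+C_0d_j$ on $Z_j$. For each eliminated point, some retained point has an estimate larger by at least $2C_1h_j$. This and the definition of $Z_{j+1}$ give

$$\sup_{Z_{j+1}}f_{t_j}\ge\sup_{Z_j}f_{t_j}-2C_0d_j,\qquad\inf_{Z_{j+1}}f_{t_j}\ge\sup_{Z_j}f_{t_j}-4C_1h_j-2C_0d_j.$$

Chain the first inequality over the phases before $j-1$, and use the second for phase $j-1$. The changes of time index cost at most $2V$ in total. So every round $t$ in phase $j$ satisfies

$$\sup_Zf_t-f_t(x_t)\le C(h_j+V+\xi).$$

For $j=0$ this is trivial.

It remains to sum $\min(\kappa^2,h_j)$ over the rounds. Those with $h_j\le\rho$ contribute at most $\rho H\le2\kappa$. Phase $j$ has at most $C2^{jd}(1+LR^2h_j^{-2})$ rounds, so the others contribute at most

$$C\sum_j2^{jd}\kappa\sqrt{h_j}+CLR^2\sum_{h_j>\rho}2^{jd}h_j^{-1}\le C\kappa+CLR^2\rho^{-1-d/s}.$$

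The last term is zero if $R=0$, and otherwise equals $\epsilon^{2\alpha-1/2-d/(2s)+o(1)}$. By the choice of $s$, it is at most $\kappa$. ∎

**Proof of Claims 2 and 3.** Write $E_m=E_{a,m}$. Call a slot *loud* if $|\eta_t|>L\tau$ in one of its rounds. Given the past and the learner's random choices for the slot, this has probability at most $2Ne^{-L^2/2}\le\epsilon$.

For a slot $i$ after the scan, let $V_i$ be the sum of $v_j$ over the slots $j\le i$ of its epoch, plus 1 if the scan had a loud slot. Because $(f_t)$ is fixed in advance, both $V_i$ and $g_i$ are determined before slot $i$ begins. Each epoch has at most one alarm, so

$$\mathbb E\sum_iV_i\mathbf 1\{\text{alarm in slot }i\}\le P_T+\epsilon T=2P_T.\tag{4}$$

We first show that $g_i=g'+g''$, where

$$\|g'\|\le CV_i,\qquad\|g''\|_\infty+\|E_mg''\|_\infty\le\theta/2\quad\text{for all }m.$$

If $V_i\ge1$, take $g''=0$. Otherwise the scan had no loud slot. Let $\tilde f$ be the average of $f_t$ over the first rounds of its $n$ slots. On $G_*$,

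$$|\bar y-\tilde f|\le V_i/n+L\tau\le\theta^2/2.$$

Since $\|\tilde f\|\le B$, the choice of $F$ gives $|F-\tilde f|\le\theta^2$ on $G_*$. Take $g''=\tilde f-F$, to which (E3) applies. Then $g'=\bar f_i-\tilde f$ has norm at most $V_i$.

*Counting alarms.* Suppose test $m$ raises an alarm in a slot $i$ that is not loud. Its readings differ from $\bar f_i$ by at most $v_i+L\tau$. By (E2), $\|E_mg'\|_\infty\le CV_i$. Together with (E1), this gives

$$\theta<(\theta^4/\tau)v_i+L\theta^4+CV_i+\theta/2.$$

Hence $v_i\ge\tau/(8\theta^3)$ or $V_i\ge c\theta$.

The first condition selects a deterministic set of at most $8\theta^3T$ slots, each tested with probability at most $N\rho/\theta$. By (4), the expected number of alarms satisfying the second is at most $CP_T/\theta$. Loud slots add at most $P_T$ in expectation. Since $1\le P_T$ and $P_T/\theta\le\theta^2\rho T$, Claim 2 follows.

*Detecting a change.* Suppose $e_i>4\theta$. By (E2), $\|E_Mg_i\|_\infty\ge e_i-2B\theta^2>2\theta$. Let $m\ge1$ be the least index with $\|E_mg_i\|_\infty>2\theta$. Then

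$$e_i\le\|E_{m-1}g_i\|_\infty+\|g'-E_{m-1}g'\|_\infty+\|g''-E_{m-1}g''\|_\infty\le\tfrac52\theta+C\Delta_{m-1}V_i,$$

and so $e_i\le C\Delta_{m-1}V_i$.

As the cyclic shift ranges over its $N$ values, each point is queried once in each round of the slot. The $N$ possible noise-free reading vectors therefore average exactly to $\bar f_i$ on $G_{a,m}$. By convexity, at least one shift has a noise-free test statistic above $2\theta$, however $f_t$ moves within the slot. Unless the slot is loud, noise changes the statistic by at most $L\theta^4<\theta$.

The conditional alarm probability is thus at least $\rho/(2Nr_m)$. Since $r_m\Delta_{m-1}\le\kappa$,

$$e_i\le C\,\frac{N\kappa}{\rho}\,V_i\;\mathbb P[\text{alarm in slot }i\mid\text{past}].$$

Sum over $i$ and use (4) and $\kappa P_T/\rho=\rho T$. This proves Claim 3. ∎

#### Proof of Lemma 2

The SE kernel has the expansion

$$k(x,x')=\sum_\beta\varphi_\beta(x)\varphi_\beta(x'),\qquad\varphi_\beta(x)=\frac{w(x)\,x^\beta}{\ell^{|\beta|}\sqrt{\beta!}}.\tag{5}$$

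Thus $\mathcal H$ consists of the sums $g=\sum c_\beta\varphi_\beta$ with $\|g\|^2=\sum c_\beta^2<\infty$. The first bound of the lemma follows from (3) with $u=1$, since $w$ is bounded below on $\mathcal X$.

Next we show that, for all $a,r,m$,

$$\|\Pi x^\beta\|_\infty\le(2D)^{|\beta|}.\tag{6}$$

Expand $x^\beta$ in powers of $x-a$. The absolute coefficients sum to at most $2^{|\beta|}$. A monomial of degree less than $m$ is reproduced by $\Pi$ and is bounded by 1. A monomial of degree at least $m$ is bounded by $r^m$ on the nodes, so by (3) its interpolant is bounded by $D^m\le D^{|\beta|}$. This proves (6).

For $j\ge1$, let $g_{\ge j}$ be the part of $g$ with $|\beta|\ge j$. Cauchy–Schwarz and (6) give

$$\|g_{\ge j}\|_\infty+\|Eg_{\ge j}\|_\infty\le2\|g\|\Big(\sum_{i\ge j}\frac{(4dD^2/\ell^2)^i}{i!}\Big)^{1/2}\le C^jj^{-j/2}\|g\|.\tag{7}$$

Since $g-Eg=g_{\ge m}-Eg_{\ge m}$, the second bound follows.

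For the third, write $g=wp+g_{\ge M}$ with $\deg p<M$. By (6) and then (3),

$$\|wp\|_\infty+\|E(wp)\|_\infty\le2(2D)^M[p]_{0,1}\le2(2D)^{2M}\max_{G(0,1/2,M)}|p|.$$

Substitute $p=(g-g_{\ge M})/w$ and apply (7). ∎

#### Proof of Lemma 3

Put $b_0=\min(B,1)/8$. The following claim extends the hidden-window argument of [7] to queries that are only partly informative.

**Claim 4.** *Let $f,g,w_*\in\mathcal H$ have norm at most $b_0$, with $w_*\ge0$. Suppose that $q:\mathcal X\to[0,1]$ and $\gamma>0$ satisfy:*

1. *$\max f-f\ge\gamma q$ everywhere;*
2. *wherever $q<1$, both $\max(f+g)-(f+g)\ge\gamma$ and $|g|\le2\tau w_*q$.*

*Then $\mathcal R^*\ge c\gamma\sqrt{P_TT}$.*

To apply it, let $\delta=\frac14\min(\tau^{1/m},1/\Gamma)$. For a small constant $b>0$, set

$$w_*=bw,\qquad f=-w_*z(1+\delta-z),\qquad g=2\delta w_*\psi(z),$$

and take $q=\min(1,z/\delta)$ and $\gamma=\delta\min w_*$. The norm conditions hold for a $b$ independent of $m$ and $\delta$. Condition 1 holds because $\max f=0$ and $z(1+\delta-z)\ge\min(z,\delta)$.

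At $z=1$, we have $f+g=\delta w_*\ge\gamma$. For $z<\delta$, we have $|g|\le4\delta w_*z\le w_*z$, so $f+g\le0$. For the same points, $|g|\le2\delta w_*(2\delta)^mq\le2\tau w_*q$. This verifies condition 2 and proves the lemma.

**Proof of Claim 4.** Let $K=\lfloor P_T\rfloor$ and $W=\lfloor\sqrt{T/K}\rfloor$. Take $K$ disjoint time segments, each made of $W$ windows of length $W$. Independently for each segment, select no window with probability $1/2$, and otherwise select a uniformly random one. Let $f_t^\circ=f+g$ in selected windows and $f_t^\circ=f$ at all other times.

Draw independent $\chi_t$ uniformly from $[-\tau,\tau]$.

- If $R\ge\epsilon$, use $f_t=f_t^\circ$ and $\eta_t=\chi_tw_*(x_t)$, which is $R$-sub-Gaussian.
- If $R<\epsilon$, use $f_t=f_t^\circ+\chi_tw_*$ and $\eta_t=0$.

In both cases $\|f_t\|\le3b_0\le B$, and the variation is at most $2b_0K+2b_0\epsilon T\le P_T$. The observation is $f_t^\circ(x_t)+\chi_tw_*(x_t)$. Since $\chi_t$ is centered and independent of $(x_t,f_t^\circ)$, the expected regret is at least the expected regret measured with $f_t^\circ$.

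Fix a segment and condition on the history before it. In the case where no window is selected, let $U_j$ be the expected sum of $q(x_t)$ over window $j$. The expected regret in this case is at least $\gamma\sum_jU_j$.

Couple this run with the run in which window $j$ is selected. They agree until that window. At a common query $x$ inside it, the two observation laws have total variation distance at most $q(x)$, by condition 2. We may therefore declare a failure with probability $q(x)$, and otherwise give both runs the same observation.

A failure occurs with probability at most $U_j$. Without one, every query in the window has $q<1$. So the second run has expected regret at least $\gamma W(1-U_j)$. Averaging over the selection, the segment costs at least

$$\frac\gamma2\sum_jU_j+\frac1{2W}\sum_j\gamma W(1-U_j)=\frac{\gamma W}2.$$

Finally, $KW\ge c\sqrt{P_TT}$, and some fixed sequence is at least as hard as this average. ∎

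### C. Proof of Theorem 2

*Upper bound.* We build a detector with a single test from the GP posterior mean. The first step is the classical propagation of smallness along a chain of balls.

Let $u=1/(eDA_1)$ and $r\le u$. Suppose $\|g\|\le1$ and $|g|\le\delta$ on $G(a,r,m)$. Apply (3) to the Taylor polynomial in (1). For $x\in\mathcal X$ with $|x-a|_\infty\le u$, this gives

$$|g(x)|\le(A_1u)^m+(Du/r)^m\big(\delta+(A_1r)^m\big)\le2e^{-m}+r^{-m}\delta.\tag{8}$$

Suppose next that $|g|\le\delta<1$ on the points of $\mathcal X$ within $\ell_\infty$-distance $\varrho\ge u$ of $a$. Apply (8) at every center within distance $\varrho-u/2$ of $a$, with

$$r=u/2,\qquad m=\lceil c_1\ln(1/\delta)\rceil,\qquad c_1=1/\ln(2e/u).$$

We obtain $|g|\le C\delta^{c_1}$ within distance $\varrho+u/2$. After $\lceil2/u\rceil$ steps, $\|g\|_\infty\le C\delta^{c_2}$ for a constant $c_2>0$.

Now set $c_3=\min(1/10,c_2/3)$, $\theta=e^{-c_3\sqrt L}$ and $G_{a,1}=G(a,\theta,\lceil\sqrt L\rceil)$. If $|g|\le\epsilon^{1/8}$ on $G_{a,1}$, then (8) gives $|g|\le3e^{-\sqrt L}$ within distance $u$ of $a$. Consequently,

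$$\|g\|\le1\ \text{ and }\ \max_{G_{a,1}}|g|\le\epsilon^{1/8}\quad\Longrightarrow\quad\|g\|_\infty\le\theta^2.\tag{9}$$

Let $\Phi$ be the evaluation map from $\mathcal H$ to $\mathbb R^{G_{a,1}}$, and put $\lambda=\epsilon^{1/4}$. The posterior mean is

$$E_{a,1}y=(\Phi^*\Phi+\lambda I)^{-1}\Phi^*y.$$

Its RKHS norm is at most $\sqrt{N/\lambda}\,\|y\|_\infty$. This gives (E1), because $\tau\le\epsilon^{1/4}$.

The residual $g-E_{a,1}g=\lambda(\Phi^*\Phi+\lambda I)^{-1}g$ has norm at most $\|g\|$, and its values on the nodes are at most $\sqrt\lambda\|g\|$ in absolute value. By (9), (E2) holds with $M=1$, $r_1=\theta$ and $\Delta_1=\theta^2$.

For (E3), partition $\mathcal X$ into a fixed number of cubes of side at most $u$. Let $G_*$ consist of barycentric nodes for polynomials of degree less than $\lceil L\rceil$ on each cube. Then $|G_*|\le N$, and (1) gives

$$\|g\|_\infty\le CL^d\Big(\max_{G_*}|g|+\epsilon\|g\|\Big).$$

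Together with $\|E_{a,1}g\|_\infty\le\|g\|_\infty+\theta^2\|g\|$, this implies (E3). Here $\kappa=\sqrt\theta$, so Lemma 1 proves the upper bound.

*Lower bound for RQ.* This kernel is a gamma mixture of the kernels $e^{-v|x-x'|^2}$. Keeping only $v\in[1+|\omega|,2+|\omega|]$ shows that its spectral density at $\omega$ is at least $ce^{-C|\omega|}$. Hence the restriction to $\mathcal X$ of a Schwartz function $g$ satisfies

$$\|g\|^2\le C\int|\hat g(\omega)|^2e^{C|\omega|}\,d\omega.$$

In particular, $w,wz,wz^2\in\mathcal H$.

Take $\psi(z)=\sin^m(\pi z/2)$. The Fourier transform of $w\psi$ is a combination of translates of $\hat w$ by at most $\pi m/2$, with absolute coefficients summing to 1. Thus $\|w\psi\|\le C^m$. Lemma 3 with $m=\lceil\sqrt L\rceil$ finishes the proof. ∎

### D. Proof of Theorem 3

*Upper bounds in (a) and (b).* Restart ELIM$(\mathcal X)$ every $H=\lceil\epsilon^{-1/2}\rceil$ rounds. Claim 1 with $\kappa=1$ bounds the expected regret by $C(T/H+1+HP_T)=O(\sqrt{P_TT})$. For $R=0$ and $\kappa=1$, the proof of that claim needs only $\sum_j2^{jd}h_j<\infty$. It therefore also covers Matérn kernels with $\nu>d$.

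*Lower bound in (a).* Let $\phi_1,\phi_2$ be smooth nonnegative bumps with disjoint supports and the same small height $\gamma$. Apply Claim 4 with $f=\phi_1$, $g=2\phi_2$, $w_*=0$ and $q=\mathbf 1\{\phi_2>0\}$.

*Lower bound in (b).* We use drift to mask observations, much as corruption is used in [18]. Let $g=bwz$, with $b>0$ chosen so that $\|g\|\le b_0$. Then $\min g=0$ and $\gamma:=\max g\in(0,1/8]$.

Run a deterministic algorithm on $f_t=-g$ with no noise. Its regret is $\sum_tg(x_t)$. We may assume that this is at most $\gamma\sqrt{P_TT}/8$, since otherwise we are done.

Put $W=\lceil\sqrt{P_TT}\rceil$. There are at least $T/(2W)$ disjoint windows of length $W$, so one window $J$ has $\sum_{t\in J}g(x_t)\le\gamma P_T/2$. For $t\in J$, replace the function by

$$f_t=g-2g(x_t)\,k(\cdot,x_t).$$

The observations do not change, so neither do the queries. The new sequence can be computed in advance. Its norms are at most $3b_0$, and its variation is at most $4b_0+2\gamma P_T\le P_T$. Its regret on $J$ is at least

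$$\sum_{t\in J}\big(\gamma-g(x_t)\big)\ge\gamma W-\gamma P_T/2\ge\gamma\sqrt{P_TT}/2.$$

*Part (c).* Use the same $g$ and Gaussian noise of variance $R^2$. Put $\delta=(R^2\epsilon)^{1/3}\le R$. Let $f_t=\pm\delta g$, with a fresh uniform sign every $\lceil R^2/\delta^2\rceil$ rounds. The variation is at most $2b_0\delta^3T/R^2\le P_T$.

Within a block, the two signs give observation laws with relative entropy at most $4b_0^2\le1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$. The regrets of any query under the two signs sum to $\delta\gamma$. Each round therefore costs at least $3\delta\gamma/8$ in expectation. Finally, $\delta T=R^{2/3}P_T^{1/3}T^{2/3}$, and $\delta\ge\sqrt\epsilon$ when $\alpha\le1/4$. ∎

## V. Conclusion

With an analytic kernel and low noise, a randomized learner can detect distant changes from beside its optimum, and its regret falls below the two-armed rate $\sqrt{P_TT}$. We found the leading constant in the exponent of the saving for the SE kernel, and the order of that exponent for the RQ kernel. The results are asymptotic, and they assume a known budget and a sequence fixed in advance. Our hard SE instances have their maximizers on the boundary, so the constant may differ for interior maximizers. We have not determined the rate for Matérn kernels with $\nu\le d$.

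## References

[1] X. Zhou and N. Shroff, "No-regret algorithms for time-varying Bayesian optimization," arXiv:2102.06296, 2021.

[2] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," ICML, 2010.

[3] K. Hong, Y. Li, and A. Tewari, "An optimization-based algorithm for non-stationary kernel bandits without prior knowledge," AISTATS, 2023.

[4] S. Iwazaki and S. Takeno, "Near-optimal algorithm for non-stationary kernelized bandits," arXiv:2410.16052, 2024.

[5] X. Cai and J. Scarlett, "Lower bounds for time-varying kernelized bandits," AISTATS, 2025.

[6] Z. Wang, J. Xie, Y. Chen, J. C. S. Lui, and D. Zhou, "Variance-dependent regret bounds for non-stationary linear bandits," arXiv:2403.10732, 2024.

[7] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu, "Tracking the best expert in non-stationary stochastic environments," NeurIPS, 2016.

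[8] X. Zhang, "Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs," arXiv:2610.26116, 2026.

[9] T. Karvonen and C. J. Oates, "Why not to use the Gaussian kernel," arXiv:2608.26974, 2026.

[10] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, vol. 19, 2019.

[11] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[12] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, "Gaussian processes and kernel methods: A review on connections and equivalences," arXiv:1807.02582, 2018.

[13] T. Dupont and R. Scott, "Polynomial approximation of functions in Sobolev spaces," *Math. Comp.*, vol. 34, 1980.

[14] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," STOC, 2004.

[15] Y. Liu, "Bounded cumulative regret of GP-UCB at critical Matérn smoothness," arXiv:2612.50813.

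[16] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," COLT, 2019.

[17] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," NeurIPS, 2014.

[18] X. Cai and J. Scarlett, "On lower bounds for standard and robust Gaussian process bandit optimization," ICML, 2021.
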